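# A Dimension-free Kernel Isometry for Causal Clustering in Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the distance between two causal structures can be measured from samples. Markham, Das and Grosse-Wentrup gave an isometry between a kernel space and the unconditional equivalence classes of ancestral graphs. It relates samples to their *estimated* graphs. We construct a kernel that is approximately isometric to the *generating* graphs, at sample sizes too small to learn them.

Suppose each model has $m$ variables and at most $e$ dependent pairs, each of strength at least $\tau$. From $n$ samples per model, the kernel recovers the Hamming distance with error $O((m+e)\exp(-cn\tau^2))$. No parametric, moment or degree assumption is needed. We prove that the optimal sample size for error $t$ and failure probability $\eta$ has order $\tau^{-2}\log\frac{m+e}{t\eta}$. For methods that first estimate the graphs, or that use any metric on sample sets, the optimal order is $\tau^{-2}\log\frac{m^2}{t\eta}$. Finally, we prove that, up to scale, no other additive distance between ancestral graphs admits a dimension-free guarantee.

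## 1 Introduction

Data in the biological and social sciences often come from subjects, sites or conditions that do not share a causal structure. Causal clustering groups such sources by structure, so that a causal model can be learned for each group. It is most useful when no single source has enough samples for structure learning. It therefore needs a way to compare causal structures that cannot yet be learned.

Gene expression studies are a typical case. Thousands of genes may be measured under each condition, with few replicates. The number of gene pairs is then so large that false discoveries can far outnumber true dependencies.

Markham, Das and Grosse-Wentrup (2022) proposed the dependence contribution kernel for causal clustering. Their main result (Theorem 12 there) is an isometry between classes of sample sets and unconditional equivalence classes of ancestral graphs under Hamming distance. Its proof identifies the mean feature matrix of a sample set with its sign pattern, which records the outcomes of pairwise independence tests. The distance it preserves is thus the one between two estimated graphs, and this can be far from the true distance. If both generating graphs are empty and each test rejects with probability $\alpha$, the estimated graphs differ on $2\alpha(1-\alpha)\binom m2$ pairs in expectation.

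Our main contribution is an isometry theorem for the generating graphs, together with its limits.

1. **Isometry (Theorem 7).** A doubly centered version of the test outcomes gives a kernel whose error is at most $\varepsilon(m+e)$ once $n\gtrsim\tau^{-2}\log(1/\varepsilon)$. This sample size does not depend on the dimension.
2. **Optimality (Theorem 11).** The kernel has optimal sample size, up to absolute constants, jointly in $m,e,\tau,t,\eta$. For $e\asymp m$ and fixed $\varepsilon$ and $\eta$, every method based on estimated graphs or on a metric needs more samples by a factor of order $\log m$.
3. **Uniqueness (Theorems 14 and 15).** Every other additive distance needs $\Omega(\log m)$ samples. This includes every additive distance that separates Markov equivalence classes. The Hamming distance itself needs $\Omega(\log m)$ samples if the causal Markov assumption is dropped.

We next review related work. Section 2 contains the theory: the feature map (Section 2.1), its relation to the generating graph (Section 2.2), the kernel (Section 2.3), and the lower bounds (Sections 2.4 and 2.5). Section 3 applies the kernel to testing and clustering, and Section 4 discusses limitations.

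### 1.1 Related Work

The closest work is that of Markham et al. (2022), from whom we take the equivalence relation, the Hamming distance and the encoding of graphs by sign matrices. Liu et al. (2025) give a variant based on $u$-centered distance matrices, which is again interpreted through the signs of test statistics. Wahl and Runge (2024) and Taeb et al. (2025) study distances between causal graphs that are given. To our knowledge, the best available nonparametric guarantee for the distance between generating graphs comes from estimating both graphs. Theorem 11 determines the cost of that approach and improves on it.

Comparison is known to be easier than learning in some other settings. Gangrade et al. (2020) show this for testing large changes to a known Ising model, in the cases of forests and high-temperature ferromagnets. Li and Chen (2012) estimate the squared Frobenius distance between covariance matrices, which depends on parameter values as well as on structure. Chevallier et al. (2024) and Das and Dickhaus (2026) estimate the edge density of one parametric model. Here both graphs are unknown, dependence may be nonlinear, and error is measured against $m+e$ rather than $m^2$.

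Several of our tools have precedents. Subtracting expected false rejections goes back to Schweder and Spjøtvoll (1982). Orthogonality of degenerate statistics is due to Hoeffding (1948), and Leung and Drton (2018) and Yao et al. (2018) use it to test mutual independence. Hidden matchings appear in the lower bounds of Daskalakis et al. (2019). Their detection, including second moment calculations over cycles, is studied by Elimelech and Huleihel (2023) and Paslev and Huleihel (2023). Section 2.5 combines Lindeberg's replacement method with padding by independent variables, which resembles the privacy blanket of Balle et al. (2019).

## 2 Theory

A *sample set* is a matrix $S\in\mathbb R^{n\times m}$ whose rows are iid copies of $X=(X_1,\dots,X_m)$. We take $n$ even, and write $S_j^1,S_j^2\in\mathbb R^{n/2}$ for the two halves of column $j$. Different sample sets are independent. We write $\|Y\|_2=(\mathrm E Y^2)^{1/2}$. The letter $C$ denotes an absolute constant that may change between uses, and $e$ always counts edges.

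### 2.1 Distance Covariance, Pairwise Tests, and Double Centering

A *pairwise test* is a symmetric measurable map $T:\mathbb R^{n/2}\times\mathbb R^{n/2}\to\{0,1\}$, where $1$ means that independence is rejected. Our construction accepts any such test, including the distance covariance test of Székely et al. (2007). For explicit rates we use a classical statistic (Blum et al., 1961).

**Definition 1.** For real random variables $Y,Y'$, let
$$\nu(Y,Y')=\sup_{y,y'}\big|\Pr(Y\le y,\,Y'\le y')-\Pr(Y\le y)\Pr(Y'\le y')\big|.$$
Let $\hat\nu$ be the same quantity for the empirical distribution of $n/2$ observations. For $\theta>0$, define the test $T_\theta=\mathbf 1\{\hat\nu>\theta\}$.

The coefficient $\nu$ vanishes exactly under independence. It is also a maximal distance covariance. Indeed, $\mathrm{dCov}^2=4\iint(F-F_1F_2)^2$ for a bounded real pair with joint distribution function $F$ and marginals $F_1,F_2$. Hence $2\nu(Y,Y')$ is the supremum of $\mathrm{dCov}(f(Y),g(Y'))$ over nondecreasing $f,g:\mathbb R\to[0,1]$.

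**Lemma 2.** *The test $T_\theta$ rejects with probability at most $C\exp(-n\theta^2/18)$ if $\nu=0$. It accepts with probability at most $C\exp(-n\theta^2/18)$ if $\nu\ge2\theta$.*

*Proof.* By Kiefer (1961), the empirical distribution function $\hat F$ of $N$ iid observations from any bivariate $F$ satisfies $\Pr(\sup|\hat F-F|\ge x)\le C\exp(-Nx^2)$ for all $x>0$. Since $|\hat\nu-\nu|\le3\sup|\hat F-F|$, it suffices to take $N=n/2$ and $x=\theta/3$. ∎

Distance covariance doubly centers a matrix of distances. We apply the same operation to the outcomes of the test.

**Definition 3.** For a pairwise test $T$ and a pair $p=\{j,k\}$ of distinct indices, let
$$\xi_p(S)=\tfrac12\big[T(S_j^1,S_k^1)+T(S_j^2,S_k^2)\big]-\tfrac12\big[T(S_j^1,S_k^2)+T(S_j^2,S_k^1)\big].$$
The *centered test map* $\varphi:\mathbb R^{n\times m}\to\mathbb R^{m\times m}$ has entries $\varphi(S)_{jj}=1$ and $\varphi(S)_{jk}=2\xi_{\{j,k\}}(S)-1$.

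The second bracket runs the test on halves that are independent by construction, so it counts only false rejections. Note that $|\xi_p|\le1$, and that exchanging the two halves of either column changes the sign of $\xi_p$.

### 2.2 Generating Graphs in Kernel Space

We use ancestral graphs and m-separation as in Richardson and Spirtes (2002), so latent confounding and selection are allowed.

**Definition 4.** For an ancestral graph $\mathcal A$ on $\{1,\dots,m\}$, let $E(\mathcal A)$ be the set of pairs that are m-connected given the empty set. Graphs with the same set $E(\mathcal A)$ are *unconditionally equivalent*. The distance between equivalence classes is
$$d(\mathcal A,\mathcal A')=|E(\mathcal A)\,\triangle\,E(\mathcal A')|.$$
A *model* $(\mathcal A,P)$ is an ancestral graph with a distribution on $\mathbb R^m$ that obeys its global Markov property. Let $\mathbb M(m,e,\tau)$ be the set of models with $|E(\mathcal A)|\le e$ and $\nu(X_j,X_k)\ge\tau$ for all $\{j,k\}\in E(\mathcal A)$.

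Markham et al. count ordered pairs, so their distance is $2d$. Every faithful model lies in some $\mathbb M(m,e,\tau)$ with $\tau>0$.

Two sets are m-separated exactly when all pairs drawn from them are. Every model therefore satisfies
$$X_j\perp\!\!\!\perp X_B\quad\text{whenever } j\notin B\text{ and }\{j,k\}\notin E(\mathcal A)\text{ for all }k\in B.\tag{1}$$

We say that $T$ has *errors $(\alpha,\beta)$* on a model if two conditions hold:

- For all $j\ne k$, it rejects with probability at most $\alpha$ on samples from the product of the marginals of $X_j$ and $X_k$.
- Its acceptance probability $\beta_p$ on samples of $(X_j,X_k)$ averages at most $\beta$ over $p=\{j,k\}\in E(\mathcal A)$.

The next lemma shows that the noise from the unconnected pairs largely cancels in any fixed linear functional of the features.

**Lemma 5.** *Let $S$ come from a model on which $T$ has errors $(\alpha,\beta)$, and put $E=E(\mathcal A)$. For any fixed weights $w_p\in[-1,1]$,*
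$$\Big\|\sum_p w_p\big(\xi_p(S)-\mathbf 1\{p\in E\}\big)\Big\|_2\le(m+3|E|)\sqrt\alpha+|E|\sqrt\beta .$$

*Proof.* Write $\xi_p=u_p-v_p$, where $u_p,v_p\in[0,1]$ are the two averages in Definition 3. For every $p$ we have $\mathrm Ev_p\le\alpha$.

For $p\in E$,
$$\|\xi_p-1\|_2\le\|1-u_p\|_2+\|v_p\|_2\le\sqrt{\beta_p}+\sqrt\alpha.$$
By concavity of the square root, these pairs contribute at most $|E|(\sqrt\beta+\sqrt\alpha)$.

For $p\notin E$, (1) gives $\mathrm Eu_p\le\alpha$. Hence $\mathrm E\xi_p^2\le\mathrm E(u_p+v_p)\le2\alpha$.

We now count the ordered pairs $(p,q)$, with $p,q\notin E$, for which $\mathrm E\xi_p\xi_q\neq0$. Call $j$ and $a$ *related* if $j=a$ or $\{j,a\}\in E$. There are $m+2|E|$ ordered related pairs.

Suppose some $j\in p$ is related to neither element of $q$. As $p\notin E$, it is not related to the other element of $p$ either. By (1), column $j$ is independent of the other columns indexed by $p\cup q$, taken jointly. Exchanging its halves therefore preserves the joint law of these columns. The exchange negates $\xi_p$ and fixes $\xi_q$, so $\mathrm E\xi_p\xi_q=0$. The same argument applies with $p$ and $q$ interchanged.

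In the remaining case, the $2\times2$ matrix of relations between $p$ and $q$ has no zero row or column. Its diagonal or its antidiagonal is then full. So we can write $p=\{j,k\}$ and $q=\{a,b\}$, with $j$ related to $a$ and $k$ related to $b$. There are at most $(m+2|E|)^2$ such quadruples $(j,a,k,b)$, and each $(p,q)$ in this case arises from at least two. By Cauchy–Schwarz,
$$\mathrm E\Big(\sum_{p\notin E}w_p\xi_p\Big)^2\le\tfrac12(m+2|E|)^2\cdot2\alpha .$$
Taking the square root and adding the contribution of $E$ completes the proof. ∎

### 2.3 The Centered Test Kernel

**Definition 6.** The *centered test kernel* and its associated dissimilarity are
$$\kappa(S,S')=\langle\varphi(S),\varphi(S')\rangle_{\mathrm F},\qquad\delta(S,S')=\tfrac14\big(m^2-\kappa(S,S')\big).$$

The kernel is positive semidefinite, and the features of a sample set cost $4\binom m2$ evaluations of $T$. The dissimilarity is meant for independent sample sets. It can be negative, and $\delta(S,S)$ need not vanish. Theorem 11 will show that no metric can match its accuracy.

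**Theorem 7.** *Let $S,S'$ come from models $(\mathcal A,P),(\mathcal A',P')$ with $|E(\mathcal A)|,|E(\mathcal A')|\le e$.*

*(i) If $T$ has errors $(\alpha,\beta)$ on both models, then*
$$\|\delta(S,S')-d(\mathcal A,\mathcal A')\|_2\le4(m+3e)\sqrt\alpha+4e\sqrt\beta .$$

*(ii) If both models lie in $\mathbb M(m,e,\tau)$ and $T=T_\theta$ with $\theta\le\tau/2$, then*
$$\|\delta(S,S')-d(\mathcal A,\mathcal A')\|_2\le C(m+e)\exp(-n\theta^2/36).$$

*Proof.* Let $f(x,y)=x+y-2xy$. Write $\xi_p=\xi_p(S)$ and $\xi'_p=\xi_p(S')$, and let $a_p,a'_p$ be the indicators of $E(\mathcal A),E(\mathcal A')$. Expanding the Frobenius product gives $\delta=\sum_pf(\xi_p,\xi'_p)$, while $d=\sum_pf(a_p,a'_p)$. Thus
$$\delta-d=\sum_p(1-2\xi'_p)(\xi_p-a_p)+\sum_p(1-2a_p)(\xi'_p-a'_p).$$
Conditionally on $S'$, the weights in the first sum are fixed and bounded by $3$ in absolute value. Those in the second sum are $\pm1$. Applying Lemma 5 to each sum proves (i). Part (ii) follows from (i) and Lemma 2. ∎

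Informally, each feature matrix may be wrong in a constant fraction of its $m^2$ entries, yet the inner product of two of them is accurate on the scale $m+e$. With $\theta=\tau/2$, the error is at most $\varepsilon(m+e)$ after $O(\tau^{-2}\log(1/\varepsilon))$ samples. Distances of order $m+e$ are then preserved up to a factor $1\pm O(\varepsilon)$.

The user need not know $\tau$ or $e$. Choosing $\theta=6\sqrt{\log(1/\varepsilon)/n}$ gives error at most $C\varepsilon(m+e)$ whenever $n\ge144\tau^{-2}\log(1/\varepsilon)$. Moreover, since $\beta$ is an average, part (i) tolerates a small fraction of arbitrarily weak dependencies.

### 2.4 Optimal Sample Size

We now compare $\delta$ with all other estimators, and separately with those that come from a metric.

**Definition 8.** Let $n^*$ be the least even $n$ for which some estimator $\hat d(S,S')$ satisfies
$$\Pr\big(|\hat d(S,S')-d(\mathcal A,\mathcal A')|\ge t\big)\le\eta$$
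for all pairs of models in $\mathbb M(m,e,\tau)$. Define $n^*_{\rm met}$ in the same way, with the added requirement that $\hat d\ge0$ and that $\hat d^{1/2}$ is a pseudometric on $\mathbb R^{n\times m}$.

The added requirement holds for every pseudometric and for every squared distance in a kernel space. In particular, it holds for $d(\hat{\mathcal A}(S),\hat{\mathcal A}(S'))$, whatever the graph estimator $\hat{\mathcal A}$.

Both lower bounds use one family of models.

**Definition 9.** Let $\tau\le1/30$ and $\rho=4\pi\tau<1/2$. Let $h,b$ be positive integers with $2hb\le m$, and let $M$ be a matching in the complete bipartite graph $K_{h,h}$. Attach jointly Gaussian standard variables $Z_u$ to its vertices, with correlation $\rho$ on the edges of $M$ and $0$ elsewhere. The *block model* $P_M$ has the observed variables
$$X_{u,i}=(Z_u+W_{u,i})/\sqrt2,\qquad i=1,\dots,b,$$
where the $W_{u,i}$ are independent standard normals. It also has $m-2hb$ further independent standard normals. Its graph $\mathcal A_M$ joins two variables by a bidirected edge when their indices $u$ are equal or matched.

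**Lemma 10.** *Put $I=-n\log(1-\rho^2)$ and $w=\exp(I)-1$.*

*(i) $P_M$ is Markov and faithful to $\mathcal A_M$. The set $E(\mathcal A_M)$ has $hb(b-1)+|M|b^2$ pairs, each with $\nu\ge\tau$, and $d(\mathcal A_M,\mathcal A_{M'})=b^2|M\triangle M'|$.*

*(ii) Let $L_M$ be the likelihood ratio of $n$ rows of $Z$ under $M$ against the empty matching. Let $L$ be its average over all matchings of size $s<h$. Under the empty matching, $\mathrm EL^2\le(1-s^2/h^2)^{-w}$.*

*Proof.* (i) The graph is a disjoint union of cliques, and the cliques are independent. This gives the Markov property and both counts.

Conditioning on observed variables changes only the diagonal of the precision matrix of $Z$. The conditional covariance of a matched pair therefore stays positive. Hence all partial correlations within a clique are positive, which proves faithfulness.

Connected variables have correlation at least $\rho/2$. The Gaussian orthant formula at $(0,0)$ gives $\nu\ge\arcsin(\rho/2)/(2\pi)\ge\tau$.

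(ii) The multigraph $M\cup M'$ consists of paths and even cycles, where a shared edge is a cycle of length two. The expectation $\mathrm EL_ML_{M'}$ factors over these components. A path contributes $1$, as one sees by integrating out its endpoints in turn. By Mehler's formula, the one-row likelihood ratio of a matched pair is an integral kernel with eigenvalues $1,\rho,\rho^2,\dots$. A cycle of length $\ell$ thus contributes $(1-\rho^\ell)^{-n}\le1+w$.

It follows that $\mathrm EL^2\le\mathrm E\sum_{\mathcal C}w^{|\mathcal C|}$. Here $M,M'$ are independent and uniform, and $\mathcal C$ ranges over sets of cycles of $M\cup M'$.

Fix $M$, and write $(s)_k$ for the falling factorial. A candidate $\mathcal C$ is specified by $k$ edges of $M$ and a permutation $\sigma$ of them, and $|\mathcal C|$ is the number of cycles of $\sigma$. It occurs when $M'$ contains $k$ prescribed disjoint edges, which has probability $(s)_k/(h)_k^2$. Also $\sum_\sigma w^{\mathrm{cyc}(\sigma)}=w(w+1)\cdots(w+k-1)$. Therefore
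$$\mathrm EL^2\le\sum_{k=0}^s\frac{(s)_k^2}{(h)_k^2}\cdot\frac{w(w+1)\cdots(w+k-1)}{k!}\le\Big(1-\frac{s^2}{h^2}\Big)^{-w},$$
by $(s)_k/(h)_k\le(s/h)^k$ and the binomial series. ∎

**Theorem 11.** *Let $e\le\binom m2$, $\;1/2\le t\le e/200$, $\;0<\tau\le1/30$ and $0<\eta\le1/4$. Then, with absolute implied constants,*
$$n^*\asymp\frac1{\tau^2}\log\frac{m+e}{t\eta},\qquad n^*_{\rm met}\asymp\frac1{\tau^2}\log\frac{m^2}{t\eta}.$$
*The first rate is attained by $\delta$ with $T=T_{\tau/2}$. Both lower bounds hold already for faithful Gaussian models.*

*Proof.* **Upper bounds.** The bound on $n^*$ follows from Theorem 7(ii) and Chebyshev's inequality.

For $n^*_{\rm met}$, estimate each set $E(\mathcal A)$ by applying $T_{\tau/2}$ to the first halves of all pairs of columns. Output the size of the symmetric difference of the two estimates. By Lemma 2, the expected absolute error is at most $Cm^2\exp(-n\tau^2/72)$. Markov's inequality gives the bound.

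**Lower bound on $n^*$.** Let $\hat d$ meet the guarantee of Definition 8. Since $I\le32\pi^2n\tau^2$, it is enough to bound $I$ from below.

Take $h,b,s$ with $sb^2>2t$, such that the block models with $|M|\le s$ lie in $\mathbb M(m,e,\tau)$. Draw $S'$ from $P_\emptyset$. The event $\{\hat d\ge t\}$ has probability at most $\eta$ if $S$ comes from $P_\emptyset$. It has probability at least $1-\eta$ if $S$ comes from $P_M$ with $M$ uniform of size $s$. Cauchy–Schwarz, on the space of the latent variables, the noise and $S'$, gives
$$\mathrm EL^2\ge(1-\eta)^2/\eta\ge\max\{9/4,\ \eta^{-1/2}\}.\tag{2}$$

Put $b_0=\lfloor\sqrt{2t}\rfloor+1$, so that $2t<b_0^2\le8t$. Any choice with $2hb\le\sqrt e$ respects the bounds on both variables and edges.

First take $h=s=1$ and $b=b_0$. Then $\mathrm EL^2=\exp(I)$, and (2) gives
$$I\ge\tfrac12\log(1/\eta)\ge\log2.\tag{3}$$

Next choose the parameters as follows.

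- If $e\le m$, take $b=1$, $h=\lfloor m/2\rfloor$ and $s=\lfloor2t\rfloor+1\le4t$. Then $s/h\le12t/m$.
- If $e>m$, take $b=b_0$, $s=1$ and $h=\lfloor\sqrt e/(2b_0)\rfloor$. Then $h\ge2$ and $h^2\ge e/(128t)$.

In both cases $x=s^2/h^2$ is at most $\min\{1/4,\ 256t/(m+e)\}$. Lemma 10 and (2) give $9/4\le(1-x)^{-w}\le\exp(4xw/3)$, so $xw\ge1/2$. Hence $\exp(I)\ge(m+e)/(512t)$. Together with (3), this yields
$$\log\frac{m+e}{t\eta}\le I+9\log2+2I\le12I.\tag{4}$$

**Lower bound on $n^*_{\rm met}$.** Suppose also that $\varrho=\hat d^{1/2}$ is a pseudometric. Inequalities (3) and (4) still hold. We show that $\hat d$ can be used to learn a matching. Choose new parameters as follows.

- If $e\le m$, take $b=1$, $h=\lfloor m/2\rfloor$ and $s=\lfloor e/2\rfloor$.
- If $e>m$, take $h=s=\lfloor m^2/(2e)\rfloor$ and $b=\lfloor\sqrt{e/(2h)}\rfloor\ge1$. Then $2hb\le m$, and the number of edges is at most $2hb^2\le e$.

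In both cases the block models with $|M|=s$ lie in $\mathbb M(m,e,\tau)$. Moreover $sb^2\ge e/8\ge25t$ and $h\ge m/(4\sqrt e)$.

We claim that $\log(h/12)\le4I$, and may assume $h>12$. Put $k=\lfloor s/2\rfloor+1$. A uniform matching of size $s$ shares more than $s/2$ edges with a fixed one with probability at most
$$\binom sk\frac{(s)_k}{(h)_k^2}\le\frac{2^s}{(h)_k}\le2^s\Big(\frac3h\Big)^k\le\Big(\frac{12}h\Big)^{s/2}.$$
Greedy selection therefore gives a family $\mathcal F$ of at least $(h/12)^{s/2}$ matchings, any two of which share at most $s/2$ edges. Their graphs are at distance at least $sb^2\ge25t$.

Apply the guarantee to two sample sets from the same $P_M$. By Fubini's theorem, there is a matrix $c_M$ such that $\varrho(S,c_M)<\sqrt t$ with probability at least $3/4$ under $P_M$.

Now let $S,S'$ come from distinct $M,M'\in\mathcal F$. With probability at least $1/4$, the three inequalities
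$$\varrho(S,c_M)<\sqrt t,\qquad\varrho(S',c_{M'})<\sqrt t,\qquad\varrho(S,S')>\sqrt{24t}$$
hold together. Hence $\varrho(c_M,c_{M'})>2\sqrt t$. The balls of radius $\sqrt t$ around the $c_M$ are thus disjoint, and they identify $M\in\mathcal F$ from $S$ with probability at least $3/4$.

The Kullback–Leibler divergence of $n$ rows of $P_M$ from $n$ rows of $P_\emptyset$ is at most that of the latent variables, which is $sI/2$. Fano's inequality gives
$$\frac34\cdot\frac s2\log\frac h{12}\le\frac{sI}2+\log2 .$$
With (3), this proves the claim. Consequently $\log(m^2/e)\le2\log(4h)\le8I+2\log48\le20I$. Adding (4) gives $\log(m^2/(t\eta))\le32I$. ∎

At $t=1/2$ the two rates agree, and rounding $\delta$ returns $d$ exactly with probability at least $1-\eta$. They separate for sparse graphs at fixed relative error. If $e\asymp m$ and $t=\varepsilon m$, with $\varepsilon$ and $\eta$ fixed, then $n^*\asymp\tau^{-2}$ while $n^*_{\rm met}\asymp\tau^{-2}\log m$.

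### 2.5 Other Distances and Non-Markov Distributions

Unconditional equivalence is coarser than Markov equivalence, so one may ask for a version of Theorem 7 with a finer distance. We show that there is none among additive distances.

**Definition 12.** Let $\mathbb G$ be a class of ancestral graphs that is closed under relabeling and disjoint union. Assume it contains the one-vertex graph and a graph $\mathcal J$ with two vertices and one edge. Let $D$ be a real function on pairs of graphs in $\mathbb G$ with a common vertex set. We call $D$ an *additive distance* if it is symmetric, is invariant under simultaneous relabeling, vanishes on identical graphs, and satisfies
$$D(\mathcal A\sqcup\mathcal B,\ \mathcal A'\sqcup\mathcal B')=D(\mathcal A,\mathcal A')+D(\mathcal B,\mathcal B').$$

The class may consist of all ancestral graphs, the maximal ones, or the DAGs. Additive distances include $d$ and the structural Hamming distances between graphs, skeletons, CPDAGs or PAGs. They also include the number of differing v-structures or ancestral relations.

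The obstruction is that small groups of variables, hidden among many others, reveal little beyond their bivariate marginals.

**Lemma 13.** *Let $\mu$ be a probability measure on a space $\mathcal Y$, and let $q\ge2$. Let $Q_0,Q_1$ be exchangeable laws on $\mathcal Y^q$ with the same bivariate marginals, and with densities at most $G$ relative to $\mu^{\otimes q}$. Form $R_i$ by drawing $K$ independent tuples from $Q_i$ and $N$ independent points from $\mu$, and listing all the points in uniformly random order. Then*
$$\mathrm{TV}(R_0,R_1)\le Kq^3\sqrt G\,N^{-3/2}.$$

*Proof.* Replace the tuples one at a time. Appending the other tuples and reshuffling cannot increase total variation, so it suffices to treat $K=1$.

Let $g$ be the difference of the two symmetric densities. Then $\int g^2\le G\int|g|\le2G$. Relative to $\mu^{\otimes(N+q)}$, the densities of $R_0$ and $R_1$ differ by
$$U(y)=\binom{N+q}q^{-1}\sum_{|J|=q}g(y_J).$$
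Integrating out all but two arguments of $g$ gives zero. Hence $\int g(y_J)g(y_{J'})=0$ when $|J\cap J'|\le2$. Two independent uniform $q$-sets share at least three elements with probability at most $\binom q3(q/N)^3$. Thus $\int U^2\le q^6G/N^3$, and $\mathrm{TV}\le(\int U^2)^{1/2}$ gives the result. ∎

**Theorem 14.** *Let $D$ be an additive distance on $\mathbb G$ that is not a constant multiple of $d$. Then there are $c,\tau>0$ such that the following holds as $m\to\infty$ with $n\le c\log m$. For every estimator $\hat D$, some pair of faithful Gaussian models in $\mathbb M(m,m,\tau)$ satisfies*
$$\Pr\big(|\hat D(S,S')-D(\mathcal A,\mathcal A')|\ge cm\big)\ge\tfrac12-o(1).$$
*The graphs of these models lie in $\mathbb G$, and their components come from a fixed finite list.*

*Proof.* Let $c_0$ be the value of $D$ between $\mathcal J$ and the edgeless graph on its vertices. By assumption, there are $\mathcal B,\mathcal B'\in\mathbb G$ on $\{1,\dots,r\}$, with $r\ge2$, such that
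$$\gamma=D(\mathcal B,\mathcal B')-c_0\,d(\mathcal B,\mathcal B')\ne0 .$$
Every ancestral graph has a nonsingular Gaussian distribution that is Markov and faithful to it. One is obtained by marginalizing and conditioning a faithful Gaussian DAG model (Richardson and Spirtes, 2002, Section 7). Fix such laws $P,P'$ for $\mathcal B,\mathcal B'$, with zero means and unit variances.

We build two pairs of models on the $q=r(r-1)$ vertices $(j,k)$ with $j\ne k$. Call $j$ the *type* of $(j,k)$.

*Pair 0.* Select one vertex of each type. These vertices carry $(\mathcal B,P)$ in the first model and $(\mathcal B',P')$ in the second. All other vertices are isolated standard normals. The value of $D$ is $D(\mathcal B,\mathcal B')$.

*Pair 1.* For each $j<k$, the vertices $(j,k),(k,j)$ carry the $(j,k)$ marginal of $P$ in the first model and that of $P'$ in the second. Different vertex pairs are independent. Put a copy of $\mathcal J$ on each dependent vertex pair, with the same orientation in both models. The value of $D$ is $c_0\,d(\mathcal B,\mathcal B')$.

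All four models are faithful, and each has at most $q/2$ connected pairs. Let $\tau>0$ be a lower bound for $\nu$ on these pairs.

To each vertex attach its two data columns, which form a point of $\mathcal Y=\mathbb R^{2n}$. Let $Q_i$ be the law of the $q$ points of pair $i$, listed in uniformly random order. In both constructions:

- every point is standard normal, and two vertices of the same type are independent;
- for types $j\ne k$, one vertex pair carries the $(j,k)$ marginals of $P$ and $P'$, and every other vertex pair of these types is independent.

Hence $Q_0$ and $Q_1$ have the same bivariate marginals.

The four covariance matrices are nonsingular, with eigenvalues at most $r$. Their one-row densities relative to $N(0,r\,\mathrm{Id}_q)$ are therefore bounded by a constant $B\ge2$. So $Q_0,Q_1$ have densities at most $B^{2n}$ relative to $\mu^{\otimes q}$, where $\mu=N(0,r\,\mathrm{Id}_{2n})$.

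Take $K=\lfloor m/(2q)\rfloor$ independent copies of pair $i$. Add $N=m-qK\ge m/2$ isolated $N(0,r)$ variables to both models, and relabel both by one uniformly random permutation. The resulting models lie in $\mathbb M(m,m,\tau)$. By Lemma 13, the two laws of $(S,S')$ are at total variation distance at most $q^2B^n\sqrt{2/m}$. This tends to zero if $n\le\log m/(4\log B)$.

The two values of $D$ differ by $K|\gamma|$. Under one of the two laws, and hence for some fixed relabeling, $\hat D$ therefore errs by at least $K|\gamma|/2$ with probability at least $1/2-o(1)$. Taking $c$ small enough completes the proof. ∎

Theorems 7 and 14 together characterize the distance chosen by Markham et al. An additive distance can be estimated on $\mathbb M(m,m,\tau)$ to within $\varepsilon m$, for all $\varepsilon,\tau>0$ and with a sample size independent of $m$, if and only if it is a multiple of $d$. For example, the chain $1\to2\to3$ and a complete DAG on three vertices have $d=0$. Any additive distance that separates them needs $\Omega(\log m)$ samples.

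The Hamming distance between sets of dependent pairs makes sense without any causal model. The guarantee, however, depends on the Markov property (1). This is so even when one of the two distributions is known to have independent coordinates.

**Theorem 15.** *Let $m\to\infty$ with $n\le\frac14\log_2m$. Consider distributions on $\mathbb R^m$ whose dependent pairs form a matching, each such pair having $\nu=1/4$. For some such distribution, any given estimator of the number of dependent pairs errs by at least $m/48$ with probability at least $1/2-o(1)$.*

*Proof.* Choose $K=2^r$ with $m/8<K\le m/4$. We define two priors on distributions.

Under prior 0, take a $\mathrm{Poisson}(2K)$ number of independent fair bits.

Under prior 1, let $(Z_0,Z)$ be uniform on $\mathbb F_2\times\mathbb F_2^r$. The variables $Y_a=Z_0+\langle a,Z\rangle$, for $a\in\mathbb F_2^r$, are pairwise independent fair bits. Independently for each $a$, include either two copies of $Y_a$ or none, with equal probability. Add a $\mathrm{Poisson}(K)$ number of independent fair bits.

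Under either prior, fill up to $m$ variables with the constant $2$, and shuffle the variables. The total exceeds $m$ with probability $o(1)$, in which case we use only constants. Prior 0 gives no dependent pairs. Prior 1 gives a matching of dependent pairs, whose size is at least $K/3>m/24$ with probability $1-o(1)$. It remains to show that the two laws of the data are at total variation distance $o(1)$.

The data are obtained from the numbers of columns equal to each pattern in $\mathbb F_2^n$, by the same random map under both priors. Put $\Lambda=K2^{-n}$. Under prior 0, these counts are iid $\mathrm{Poisson}(2\Lambda)$.

Under prior 1, the $n$ rows define a uniform affine map $\mathbb F_2^r\to\mathbb F_2^n$. It is onto except with probability at most $2^n/K$. Given any onto map, each pattern has $\Lambda$ preimages.

So, outside this exceptional event, under either prior the counts are iid. Each is a $\mathrm{Poisson}(\Lambda)$ variable plus $\Lambda$ independent copies of a variable $V$. Under prior 0, $V$ is $\mathrm{Poisson}(1)$, and under prior 1 it is uniform on $\{0,2\}$. These two laws have the same first two moments.

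Let $\pi$ be the $\mathrm{Poisson}(\Lambda)$ mass function, and put $\Delta\pi(x)=\pi(x-1)-\pi(x)$. Newton's formula with remainder gives, for integers $v\ge0$,
$$\Big\|\pi(\cdot-v)-\pi-v\Delta\pi-\tbinom v2\Delta^2\pi\Big\|_{\ell^1}\le\tbinom v3\|\Delta^3\pi\|_{\ell^1}.$$
The norm formula for Charlier polynomials gives $\sum_x(\Delta^3\pi(x))^2/\pi(x)=6\Lambda^{-3}$, so $\|\Delta^3\pi\|_{\ell^1}\le\sqrt6\,\Lambda^{-3/2}$. Both laws have $\mathrm E\binom V3\le1/6$. Changing the law of one summand $V$ therefore costs at most $\Lambda^{-3/2}$ in total variation. There are $K$ summands in all, and $K\Lambda^{-3/2}=2^{3n/2}K^{-1/2}=O(m^{-1/8})$. ∎

## 3 Application

Suppose a heterogeneous population is observed through $K\ge2$ sources, each supplying one sample set. Sources with the same structure may have different marginals and mechanisms. The kernel recovers the grouping by structure.

**Corollary 16.** *Let $0<t\le e$ and $0<\eta\le1/4$. Let $S^{(1)},\dots,S^{(K)}$ come from models in $\mathbb M(m,e,\tau)$, any two of which are unconditionally equivalent or at distance at least $2t$. Using $T_{\tau/2}$, link distinct sources $i,i'$ when $\delta(S^{(i)},S^{(i')})<t$. If*
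$$n\ge\frac C{\tau^2}\log\frac{K(m+e)}{t\eta},$$
*then, with probability at least $1-\eta$, two sources are linked exactly when their graphs are unconditionally equivalent.*

*Proof.* By Theorem 7(ii), Chebyshev's inequality and a union bound, all $\binom K2$ errors are below $t$ except with probability at most $CK^2(m+e)^2t^{-2}\exp(-n\tau^2/72)$. This is at most $\eta$ for the stated $n$. When all errors are below $t$, equivalent sources have $\delta<t$ and all other pairs have $\delta>t$. ∎

If distinct classes differ on a fixed fraction of $m+e$ pairs, then $O(\tau^{-2}\log(K/\eta))$ samples per source suffice in any dimension. For $K=2$, the corollary is a test for a difference in causal structure, with finite-sample control of both error probabilities.

## 4 Discussion

Doubly centering the outcomes of pairwise tests turns an isometry for estimated graphs into an approximate isometry for generating graphs. The resulting kernel has optimal sample size, and on sparse graphs it needs fewer samples than any metric on sample sets, by a factor of order $\log m$. The guarantee does not extend to other additive distances or to distributions without the Markov property.

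There are some limitations. Like the isometry theorem it strengthens, Theorem 7 compares sample sets and not individual rows. The relevant sparsity is that of $E(\mathcal A)$, which can be dense even when $\mathcal A$ is sparse, and for $e\asymp m^2$ the two rates in Theorem 11 coincide. We have not optimized constants or evaluated the kernel empirically. The sharp leading constant in $n^*$ remains open, as does an extension to models with many weak dependencies.
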